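# A sublinear algorithm for aggregating large Markov chains from a near-minimal number of simulations

Claude

*Autonomous unpublished manuscript*

## Abstract

The reduced model of an almost aggregatable Markov chain can be computed from a few columns of its transition matrix. These columns must in turn be estimated by simulation, at a cost proportional to the number $N$ of states. We determine how many simulated transitions are really needed. Suppose the chain lies within $L^1$-distance $\varepsilon$ of an aggregatable chain with a fixed number of aggregates and a well-conditioned reduced matrix. Then, up to a factor $N^{o(1)}$, the answer is

$$N^{1/2}+\varepsilon^{1/3}N^{2/3}$$

for every $\varepsilon$ between zero and an explicit constant. This budget yields the reduced transition matrix, the dominant eigenvalues and the exact aggregate of any prescribed state, and no adaptive method finds the reduced matrix with substantially less. Neither reversibility nor knowledge of the stationary distribution is assumed. In particular, $N^{2/3+o(1)}$ simulations suffice under a perturbation of constant size, although comparing two distributions at constant tolerance takes order $N/\log N$ samples.

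## 1. Introduction

The Markov chains that arise from discretized physical models are rarely available as matrices. One usually has a simulator, which can be started in any state and returns a random successor. The aim of model reduction is to learn from it a small chain that describes the slow dynamics. The dominant expense is the number of simulated transitions.

Bittracher and Schütte [4] isolated a structure that should make this task cheap. In an *aggregatable* chain, the states fall into a few hidden aggregates. A transition first selects the next aggregate according to a small reduced matrix, and then draws a state from a fixed distribution on that aggregate. They showed that the reduced model can be recovered from a number of columns of the transition matrix that does not depend on the number $N$ of states. The idea was later carried over to continuous systems [3].

The concluding section of [4] names the remaining obstacle. A column is itself a distribution on $N$ states, and in a large system most of these states are never hit by any simulation. Indeed, every method based on a bounded number of preselected columns needs order $N$ simulations (Remark 4.1). This leaves open how far aggregability reduces the actual cost of model reduction.

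We answer this question. For a chain at distance $\varepsilon$ from an aggregatable one, the cost is

$$M(N,\varepsilon):=N^{1/2}+\varepsilon^{1/3}N^{2/3},\tag{1}$$

up to a factor $N^{o(1)}$. The reduced model can thus be found while almost all states remain unvisited. The exponent rises from $1/2$ to $2/3$ as the perturbation grows, and it is exactly $2/3$ for all sufficiently small constant $\varepsilon>0$.

The main contribution is the algorithm for constant $\varepsilon$. With far fewer than $N$ simulations, the available information consists of *collisions*, that is, states that are hit more than once. A perturbation of small mass can produce nearly all of them. We remove its influence by restarting the simulator from states it has produced, in two stages:

(i) We grow trees of simulations and discard transitions that lead to atypically many collisions. This gives each state a random feature vector of controlled size.

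(ii) We repeatedly average these vectors over successors and subtract a matching average that belongs to a reference state. This shrinks the vectors and preserves their information about the aggregates.

Both stages use trees of depth $o(\log N)$, so the decay of the slow modes costs only a factor $N^{o(1)}$.

Section 2 states the results and compares them with earlier work. Section 3 derives the algorithm, and Section 4 proves the lower bound. Section 5 gives conclusions and open questions. Appendix A treats very small perturbations.

### Notation

We write $[N]=\{1,\dots,N\}$ and $L=\log N$, and $e_x$ is a unit vector. As in [4], transition matrices are column-stochastic: $P_{yx}$ is the probability of a step from $x$ to $y$. For a matrix, $\|\cdot\|_1$ is the largest absolute column sum, $\|\cdot\|_F$ is the Frobenius norm, and $\|\cdot\|_{2\to1}$ is the operator norm from $\ell^2$ to $\ell^1$.

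Throughout, $N$ is sufficiently large. Implied constants may depend on the parameters that are declared fixed, but not on $N$ or $\varepsilon$. The symbol $\widetilde O$ also hides powers of $L$. A probability is *negligible* if it is at most $e^{-cL^2}$ for a constant $c>0$.

## 2. Aggregatable Markov chains

Let $\Omega_1,\dots,\Omega_R$ be a partition of $[N]$ into *aggregates*, and let $\omega(x)=r$ for $x\in\Omega_r$. Let $\Lambda\in\mathbb R^{R\times N}$ have columns $\Lambda e_x=e_{\omega(x)}$. Let $\Pi\in\mathbb R^{N\times R}$ have columns $\pi_r$, where $\pi_r$ is an arbitrary distribution supported on $\Omega_r$. Then $\Lambda\Pi=I$.

**Definition 2.1.** *A transition matrix $P$ belongs to the class $\mathcal C_N(R,\theta,\gamma,\varepsilon)$ if there are such $\Lambda,\Pi$ and an invertible $R\times R$ transition matrix $\widehat P$ with*

$$P=\overline P+E,\qquad \overline P=\Pi\widehat P\Lambda,\qquad \|E\|_1\le\varepsilon,\qquad \|\widehat P^{-1}\|_1\le1/\gamma,\qquad \min_r|\Omega_r|\ge\theta N.$$

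Every $\varepsilon/4$-almost aggregatable matrix in the sense of [4] has a decomposition with $\|E\|_1\le\varepsilon$ [4, Theorem 2.10]. The last two conditions quantify the working assumptions of the algorithm in [4], namely rank $R$ and aggregates of comparable size. Metastable chains correspond to $\widehat P\approx I$ and $\gamma\approx1$.

We always assume $\varepsilon\le\gamma/24$. Columns of $P$ from one aggregate are within $2\varepsilon$ of each other, and columns from different aggregates are at least $2\gamma-2\varepsilon$ apart. Hence $P$ determines the partition.

### 2.1. The cost of aggregation

One *simulation* takes a state $x$ and returns an independent sample from $Pe_x$. An algorithm knows $N$ and the parameters of the class, and it may choose its starting states adaptively. We count only simulations.

**Theorem 2.2.** *Fix $R,\theta,\gamma$, an accuracy $\delta>0$ and a confidence $p<1$. Let $0\le\varepsilon\le\gamma/24$. There is an algorithm that, for every $P\in\mathcal C_N(R,\theta,\gamma,\varepsilon)$ and every prescribed state $x$, uses at most $N^{o(1)}M(N,\varepsilon)$ simulations and returns the following with probability at least $p$, up to relabeling of the aggregates:*

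1. *one state from each aggregate, and the index $\omega(x)$;*
2. *a matrix within $\varepsilon+\delta$ of $\widehat P$ in $\|\cdot\|_1$;*
3. *the $R$ eigenvalues of $P$ of largest modulus, each to within $\delta$.*

*The term $o(1)$ is uniform in $\varepsilon$.*

The error $\varepsilon$ in the second item reflects the ambiguity of $\widehat P$ in Definition 2.1. The first and third items carry no such error.

**Theorem 2.3.** *Fix $R\ge2$, $\theta\le1/R$ and $\gamma\le1/2$. There is $c>0$ such that the following holds for all large multiples $N$ of $R$ and all $0\le\varepsilon\le\gamma/24$. Suppose an algorithm estimates $\widehat P$, or the $R$ dominant eigenvalues, to within $1/8$ with probability at least $2/3$ on all of $\mathcal C_N(R,\theta,\gamma,\varepsilon)$. Then it uses at least $c\,M(N,\varepsilon)$ simulations in the worst case.*

### 2.2. Two consequences of almost aggregability

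The first lemma says that an observable which identifies the aggregates still does so one step earlier, even if that step is perturbed. After a linear correction the error bound is unchanged, so errors do not accumulate under iteration.

**Lemma 2.4.** *Let $F\in\mathbb R^{R\times N}$ satisfy $\|F-\Lambda\|_1\le1/2$. There is a matrix $G$ with $\|G\|_1\le2/\gamma$ such that, for all $x\in[N]$ and $v\in\mathbb R^R$,*

$$\|v-F\overline Pe_x\|_1\le\gamma/4\quad\Longrightarrow\quad\|Gv-e_{\omega(x)}\|_1\le1/2.$$

*Proof.* Since $\|F\Pi-I\|_1\le1/2$, the matrix $G=(F\Pi\widehat P)^{-1}$ exists and has norm at most $2/\gamma$. It satisfies $GF\overline P=\Lambda$. □

The second lemma is a standard invariant subspace argument.

**Lemma 2.5.** *Choose $a_r\in\Omega_r$, and put $V_0=[e_{a_1},\dots,e_{a_R}]$ and $C_j=\Lambda P^jV_0$. Then $\|C_j^{-1}\|_1\le(2/\gamma)^j$, and $V_j=P^jV_0C_j^{-1}$ satisfies $\|V_j\|_1\le2$. Moreover, $\|C_{j+1}C_j^{-1}-A\|_1\le2^{-j}$ for a matrix $A$ with $\|A-\widehat P\|_1\le2\varepsilon$ whose eigenvalues are the $R$ dominant eigenvalues of $P$.*

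*Proof.* Let $\mathcal V=\{V:\Lambda V=I,\ \|V\|_1\le2\}$. For $V\in\mathcal V$ put $A(V)=\Lambda PV=\widehat P+\Lambda EV$. Then $\|A(V)^{-1}\|_1\le1/(\gamma-2\varepsilon)$, so $\varepsilon\|A(V)^{-1}\|_1\le1/22$. The map

$$V\mapsto PVA(V)^{-1}=\Pi+(I-\Pi\Lambda)EVA(V)^{-1}$$

sends $\mathcal V$ to itself and has Lipschitz constant at most $2/22+4/22^2<1/2$. Its iterates from $V_0$ are the $V_j$, and $C_{j+1}=A(V_j)C_j$. Let $V$ be its fixed point and $A=A(V)$. The stated bounds follow.

Since $PV=VA$, the matrix $P$ is block triangular with respect to $\operatorname{range}V\oplus\ker\Lambda$. Its second diagonal block is $v\mapsto(I-V\Lambda)Ev$, of norm at most $3\varepsilon$. All eigenvalues of $A$ have modulus at least $\gamma-2\varepsilon>3\varepsilon$. □

### 2.3. Comparison to other approaches

**Estimation from one trajectory.** Spectral and likelihood methods for low-rank and block Markov chains use trajectories of length at least of order $N$ [14, 17]. This length is necessary even to detect the presence of two aggregates [12, Theorem 1.5]. The power of restarts has also been studied for identifying the hidden initial state of a known chain [1].

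**Closeness testing.** One can compare two states by testing whether their columns are close. Batu et al. [2] gave a test with $\widetilde O(N^{2/3})$ samples and applied it to the mixing of Markov chains. Distinguishing distance $\varepsilon$ from a larger constant distance takes $N^{2/3}+\varepsilon N$ samples, up to a logarithmic factor [5, Theorem 1.2]. For constant $\varepsilon$ it takes order $N/\log N$ samples [15]. The bound (1) is smaller by a power of $N$ for every $\varepsilon$. Replacing $P$ by $P^j$ damps the perturbation, but for constant $\varepsilon$ this calls for $j$ of order $\log N$, and the signal then also decays by a power of $N$.

**Clustering oracles for graphs.** For undirected graphs with accessible degrees, there are sublinear algorithms that test for clusters or assign vertices to them [6, 10, 13]. They assume only expansion inside the clusters, which is weaker than equilibration in one step. On the other hand, they rely on reversibility and a known stationary weight for each vertex. Their exponents exceed $1/2$ by an amount that depends on the coupling between clusters, and the oracles may misclassify some vertices.

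**Origin of the tools.** The work closest in technique is that of Kapralov and Kochetkova [13]. They introduced trees of random walks that are pruned by collision tests at increasing scales. Section 3.1 uses this idea, with a different test that applies to non-reversible chains. The splitting of heavy states is due to Diakonikolas and Kane [8]. Section 3.2 draws on trimmed means from robust estimation [7] and on the cost balance of multilevel Monte Carlo [9]. Section 4 combines the heavy and light elements of [2, 16] with a forest argument of the kind used in [6, 11].

## 3. A sublinear aggregation algorithm

Let $\mathcal J$ be a set of $J=O(1)$ states that meets every aggregate. As in [4], it will be drawn at random. The central task is to decide whether two given states lie in the same aggregate.

In Sections 3.1 and 3.2 we set $\varepsilon=\gamma/24$, which only enlarges the class. Put

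$$k=\big\lceil e^{\sqrt{L\log L}}\big\rceil,\qquad T=\lceil L/(3\log k)\rceil .$$

Then $k=N^{o(1)}$, $N^{1/3}\le k^T\le kN^{1/3}$, and $L^{O(T)}=k^{O(1)}$.

### 3.1. Feature vectors from pruned simulation trees

#### 3.1.1. Splitting heavy states

Given a parameter $m$, run $\lceil mL^2\rceil$ trajectories of length $T$ from each $a\in\mathcal J$. Let $d_u$ be one plus the number of steps that end in $u$. Split $u$ into the *letters* $(u,1),\dots,(u,d_u)$, and let $\mathcal A$ be the set of all letters. Let $S\in\mathbb R^{\mathcal A\times N}$ be the known stochastic matrix that sends a state to a uniformly chosen one of its letters. For our choices of $m$ and $T$ we always have $|\mathcal A|\le2N$.

**Lemma 3.1.** *Except with negligible probability,*

$$\|SP^je_a\|_\infty\le1/m\qquad(a\in\mathcal J,\ 1\le j\le T).\tag{2}$$

*Proof.* Let $q=(P^j)_{ua}$. If $q\le1/m$, there is nothing to prove. Otherwise Chernoff's bound gives $d_u\ge mq$, except with probability $e^{-L^2/8}$. Take a union bound over $u,a,j$. □

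Put $n_j=3k^{j+1}$, and apply this construction with $m=n_T^2/\varepsilon$. It costs $N^{2/3}k^{O(1)}$ simulations. From now on $S$ is fixed and satisfies (2).

#### 3.1.2. Filtered transitions

For $1\le j\le T$, a *filtered step of type $j$* from $x$ is performed as follows. Draw $y$ from $Pe_x$. Then draw $n_j$ letters from $SP^je_x$ and $n_j$ letters from $SP^{j-1}e_y$, using independent, unfiltered trajectories. Discard the step if the two samples share a letter, and otherwise return $y$.

Let $\alpha_j(x,y)$ be the probability that the step is kept, given $y$. Define

$$(P_j)_{yx}=P_{yx}\,\alpha_j(x,y),\qquad \Phi_j=SP_1\cdots P_j,\qquad \phi_j(x)=\Phi_je_x,$$

with $\Phi_0=S$. Entrywise, $0\le\phi_j(x)\le SP^je_x$.

**Lemma 3.2.** *For $1\le j\le T$ and all $x$, we have $\|P_j-P\|_1\le2\varepsilon$ and $\|\phi_j(x)\|_2\le k^{-j}$.*

*Proof.* Choose $a\in\mathcal J$ in the aggregate of $x$, so that $\sum_y(P_{yx}-P_{ya})_+\le\varepsilon$. A union bound gives $1-\alpha_j(x,y)\le n_j^2\langle SP^{j-1}e_y,SP^je_x\rangle$. By (2),

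$$\sum_yP_{yx}\big(1-\alpha_j(x,y)\big)\le\varepsilon+n_j^2\langle SP^je_a,SP^je_x\rangle\le\varepsilon+n_j^2/m\le2\varepsilon .$$

We prove the second bound by induction, starting from $\|\phi_0(x)\|_2\le1$. Fix $x,y$ and put

$$f=\phi_{j-1}(y),\qquad g=\phi_j(x),\qquad c=\langle f,g\rangle,\qquad n=n_j .$$

By the induction hypothesis and convexity, all entries of $f$ and $g$ are at most $k^{1-j}$. Thin the two samples independently, so that the retained letters have the sub-probability laws $f$ and $g$. The number $Y$ of coinciding retained pairs has mean $n^2c$, and

$$\operatorname{Var}Y\le n^2c+n^3\sum_u\big(f_u^2g_u+f_ug_u^2\big)\le n^2c+2n^3k^{1-j}c .$$

The step is kept only if $Y=0$. Chebyshev's inequality therefore gives

$$\alpha_j(x,y)\,c\le n^{-2}+2k^{1-j}/n\le k^{-2j}.$$

Consequently,

$$\|\phi_j(x)\|_2^2=\sum_yP_{yx}\,\alpha_j(x,y)\,\langle\phi_{j-1}(y),\phi_j(x)\rangle\le k^{-2j}.\qquad\square$$

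#### 3.1.3. The feature vectors

Put $Z_0(x)=Se_x$. To sample $Z_j(x)$, perform $k$ independent filtered steps of type $j$ from $x$. For each kept endpoint $y$, sample $Z_{j-1}(y)$ independently. Add these vectors and divide by $k$. Thus $\mathbb EZ_j(x)=\phi_j(x)$.

A *feature sample* of $x$ is $Z(x)=k^TZ_T(x)$. We write $\psi(x)=\mathbb EZ(x)$ and

$$K=\sqrt{2N}\,(2/\gamma)^Tk^{-T},\qquad\text{so that}\qquad K^2\le N^{1/3}k^{O(1)}.$$

**Proposition 3.3.** *A feature sample costs $N^{1/3}k^{O(1)}$ simulations. There is a linear map $D$ with $\|D\|_{2\to1}\le K$ such that, for all $x$,*

$$\|\psi(x)\|_2\le1,\qquad \|\mathbb EZ(x)Z(x)^\top\|_F\le L,\qquad \|D\psi(x)-e_{\omega(x)}\|_1\le1/2 .$$

*Proof.* The tree has at most $k^{T-j+1}$ steps of type $j$, each of cost $O(Tk^{j+1})$. The total is $O(T^2k^{T+2})$. The bound on $\psi$ is Lemma 3.2.

The matrices $\Sigma_j(x)=\mathbb EZ_j(x)Z_j(x)^\top$ satisfy

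$$\Sigma_j(x)=(1-k^{-1})\,\phi_j(x)\phi_j(x)^\top+k^{-1}\sum_y(P_j)_{yx}\Sigma_{j-1}(y).$$

Put $\mu_i=P_{i+1}\cdots P_Te_x$ and $B_i=\sum_u\mu_i(u)\phi_i(u)\phi_i(u)^\top$. Then $0\le\Sigma_T(x)\le\sum_{i=0}^Tk^{i-T}B_i$ entrywise. Since $0\le\langle\phi_i(u),\phi_i(v)\rangle\le k^{-2i}$ and $\Phi_i\mu_i=\phi_T(x)$,

$$\|B_i\|_F^2=\sum_{u,v}\mu_i(u)\mu_i(v)\langle\phi_i(u),\phi_i(v)\rangle^2\le k^{-2i}\|\phi_T(x)\|_2^2\le k^{-2i-2T}.$$

Hence $k^{2T}\|\Sigma_T(x)\|_F\le T+1\le L$.

Finally, let $H_0$ send the letter $(u,i)$ to $e_{\omega(u)}$. Then $H_0\Phi_0=\Lambda$ and $\|H_0\|_{2\to1}\le\sqrt{2N}$. Suppose that $F=H_{j-1}\Phi_{j-1}$ is within $1/2$ of $\Lambda$. Then

$$\|FP_j-F\overline P\|_1\le\tfrac32\cdot3\varepsilon\le\gamma/4 .$$

With $G$ from Lemma 2.4, the map $H_j=GH_{j-1}$ satisfies $\|H_j\Phi_j-\Lambda\|_1\le1/2$. Take $D=k^{-T}H_T$. □

### 3.2. Recovery of the aggregates

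The vectors $\psi(x)$ determine the aggregates. However, the map $D$ is unknown, and the relevant differences may have length only $1/K$. We now shrink the irrelevant part of the vectors, using about $K^2$ feature samples in total. Put

$$\rho=L^2/\sqrt k,\qquad t=\min\{j:(2\rho/\gamma)^jK\le1\}.$$

Then $t=O(T)$, and the minimality of $t$ gives

$$k^t\le k\,(2L^2/\gamma)^{2t}K^2\le N^{1/3}k^{O(1)}.\tag{3}$$

#### 3.2.1. Sketches

A *sketch* is a vector of the form $z=\big(\sum_uc_u\psi(u),\,\zeta\big)$, where the coefficients $c$ and the additional coordinates $\zeta$ are known explicitly. Its *weight* is $\|c\|_1$. The algorithm stores only $c$ and $\zeta$.

**Lemma 3.4.** *Consider two sketches of weight at most $2^j$ and Euclidean norm at most $\rho^j$. Their inner product can be estimated to within $\rho^{2j}/k$, except with negligible probability, from $O(L^3k^24^j\rho^{-2j})$ feature samples.*

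*Proof.* Only the first components $v,v'$ require estimation. Draw $u$ with probability $|c_u|/\|c\|_1$ and put $X=\|c\|_1\operatorname{sgn}(c_u)Z(u)$, or $X=0$ if $c=0$. Then $\mathbb EX=v$. Its covariance satisfies $0\preceq\Gamma\preceq\mathbb EXX^\top$, so $\|\Gamma\|_F\le4^jL$. Define $X'$ and $\Gamma'$ likewise.

Take the inner product of independent means of $n$ copies of $X$ and of $X'$. It is unbiased, with variance

$$\frac{v^\top\Gamma'v+v'^\top\Gamma v'}{n}+\frac{\operatorname{tr}(\Gamma\Gamma')}{n^2}\le2\rho^{2j}s+s^2,\qquad s=\frac{4^jL}{n}.$$

For $n=\lceil16k^24^jL\rho^{-2j}\rceil$, this is at most $\rho^{4j}/(4k^2)$. Apply Chebyshev's inequality and take the median of $\lceil L^2\rceil$ repetitions. □

We define sketches of states recursively. The *level-0 sketch* of $x$ is $\psi(x)$. A *$j$-list* for $x$ is obtained by drawing $k$ independent successors $y_i$ from $Pe_x$ and generating an independent level-$j$ sketch $z_i$ of each. Let

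$$W=\Big\{w\in[0,1/k]^k:\ \sum_iw_i\ge1-2\varepsilon\Big\}.$$

To *match* two $j$-lists $(z_i)$ and $(z_i')$, estimate all inner products among their entries by Lemma 3.4. Then minimize the resulting estimate of

$$\Big\|\sum_iw_iz_i-\sum_iw_i'z_i'\Big\|_2^2\tag{4}$$

over $w,w'\in W$. We call the minimum the *mismatch*. When the inner products are accurate, the estimate of (4) has error at most $4\rho^{2j}/k$, simultaneously for all $w,w'$.

For each $j<t$ and $a\in\mathcal J$, one *reference* $j$-list $(g_{a,i})_{i\le k}$ for $a$ is generated and stored. To generate a *level-$(j+1)$ sketch* of $x$, draw a fresh $j$-list $(z_i)$ for $x$ and match it against each reference $j$-list. For the triple $(a,w,w')$ with the smallest mismatch, return

$$\Big(\sum_iw_iz_i-\sum_iw_i'g_{a,i},\ \ \tfrac12\rho^{j+1}\sqrt k\;e_a\otimes w'\Big).\tag{5}$$

The $Jk$ new coordinates record what has been subtracted. Level-$j$ sketches have weight at most $2^j$.

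---

**Algorithm 3.1** Comparison of two states.

**Input:** A simulator for $P$, the set $\mathcal J$, and states $x,x'$.

1. Split the heavy states as in Section 3.1.1.
2. For $j=0,\dots,t-1$, generate the reference $j$-lists.
3. Generate a $t$-list for $x$ and a $t$-list for $x'$, and match them.

**Output:** "Same aggregate" if the mismatch is at most $\rho^{2t+2}$, and "different aggregates" otherwise.

---

#### 3.2.2. Analysis

**Proposition 3.5.** *Algorithm 3.1 uses $N^{2/3}\exp\big(O(\sqrt{\log N\log\log N})\big)$ simulations. For every pair $x,x'$, its error probability is negligible.*

*Proof.* Put $\kappa_j=(2\rho/\gamma)^jK+12\sqrt J/\gamma$. We establish the following statement by induction on $j\le t$, outside a negligible event for the reference lists.

> Given the reference lists of levels below $j$, there is a linear map $D_j$ with $\|D_j\|_{2\to1}\le\kappa_j\rho^{-j}$ such that, for every state $y$, a level-$j$ sketch $z$ of $y$ satisfies
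> $$\|z\|_2\le\rho^j,\qquad\|D_jz-e_{\omega(y)}\|_1\le1/2,\tag{6}$$
> except with probability $\nu_j$.

Here $\nu_0=0$ and $\nu_{j+1}=k\nu_j+2\nu$, where $\nu$ is a negligible bound, independent of $j$, for the concentration failures below. By (3), $\nu_j\le2tk^t\nu$ is negligible. The case $j=0$ is Proposition 3.3. Assume the statement for $j$.

*Step 1: typical lists.* Let $\bar z(y)$ be the mean of a level-$j$ sketch of $y$, conditioned on (6). The matrix $F$ with columns $D_j\bar z(y)$ is within $1/2$ of $\Lambda$. Let $G_j$ be the matrix provided by Lemma 2.4.

Call a $j$-list $(z_i)$ for a state $u$, with successors $y_i$, *typical* if the following three conditions hold.

- (a) Each $z_i$ satisfies (6) for $y_i$.
- (b) $\|k^{-1}\sum_iD_jz_i-FPe_u\|_1\le\varepsilon$.
- (c) For each $u'$ in the aggregate of $u$, the weights $w_i=\min(P_{y_iu},P_{y_iu'})/(kP_{y_iu})$ form an element of $W$, and
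$$\Big\|\sum_iw_iz_i-\sum_y\min(P_{yu},P_{yu'})\,\bar z(y)\Big\|_2\le\frac{2L\rho^j}{\sqrt k}.$$

Up to an event of probability $k\nu_j$, we may replace each $z_i$ by its version conditioned on (6), given $y_i$. The pairs $(y_i,z_i)$ are then independent and identically distributed, and (a) holds. Hoeffding's inequality gives (b). It also gives $w\in W$, because $\mathbb E\sum_iw_i\ge1-\varepsilon$.

By the bounded differences inequality, the mean of $k$ independent vectors of norm at most $\rho^j$ lies within $(1+L)\rho^j/\sqrt k$ of its expectation, except with probability $e^{-L^2/2}$. This gives (c), after a union bound over $u'$. A list is therefore typical except with probability $k\nu_j+\nu$.

Typical lists have two properties. First, for every $w\in W$,

$$\Big\|D_j\sum_iw_iz_i-F\overline Pe_u\Big\|_1\le3\varepsilon+\varepsilon+\tfrac32\varepsilon\le\gamma/4 .$$

The three terms come from replacing $w_i$ by $1/k$, from (b), and from $E$. By Lemma 2.4,

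$$\Big\|G_jD_j\sum_iw_iz_i-e_{\omega(u)}\Big\|_1\le1/2\qquad\text{for all }w\in W.\tag{7}$$

Second, the center in (c) is symmetric in $u$ and $u'$. For two typical lists of states in the same aggregate, it follows that

$$\min_{w,w'\in W}\Big\|\sum_iw_iz_i-\sum_iw_i'z_i'\Big\|_2^2\le16L^2\rho^{2j}/k.\tag{8}$$

*Step 2: the next level.* Let $j<t$. Fix typical reference $j$-lists, which excludes an event of probability at most $J(k\nu_j+\nu)$. Consider the generation of a level-$(j+1)$ sketch. Except with probability $k\nu_j+2\nu$, its fresh list is typical and all inner product estimates are accurate.

Some $a\in\mathcal J$ lies in the correct aggregate. By (8), the first component of (5) therefore has squared norm at most

$$(16L^2+8)\rho^{2j}/k\le\rho^{2j+2}/4 .$$

The second component has norm at most $\rho^{j+1}/2$, since $\|w'\|_2\le k^{-1/2}$. This proves the first part of (6). Define

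$$D_{j+1}(v,\zeta)=G_jD_j\Big(v+\frac{2}{\rho^{j+1}\sqrt k}\sum_{a,i}\zeta_{a,i}\,g_{a,i}\Big).$$

This map sends (5) to $G_jD_j\sum_iw_iz_i$, whichever $a$ was selected. So (7) gives the second part of (6). Since $\|D_jg_{a,i}\|_1\le3/2$ and $2\rho/\gamma\le1/2$,

$$\rho^{j+1}\|D_{j+1}\|_{2\to1}\le\frac{2\rho}{\gamma}\kappa_j+\frac{6\sqrt J}{\gamma}\le\kappa_{j+1}.$$

This completes the induction.

*Step 3: the decision.* Except with negligible probability, both $t$-lists are typical and their inner products are accurate. If $\omega(x)=\omega(x')$, then by (8) the mismatch is at most $(16L^2+4)\rho^{2t}/k\le\rho^{2t+2}$.

If $\omega(x)\ne\omega(x')$, then by (7) the map $G_tD_t$ sends every difference in (4) to a vector of $\ell^1$-norm at least $1$. Every such difference thus has length at least $\gamma\rho^t/(2\kappa_t)$. Since $\kappa_t=O(1)$, the mismatch is at least a positive constant times $\rho^{2t}$. This exceeds $\rho^{2t+2}$.

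*Step 4: the cost.* The number $\ell_j$ of $j$-lists satisfies $\ell_t=2$ and $\ell_j=k\ell_{j+1}+J$. Hence $\ell_j=O(k^{t-j})$. Each list requires $k$ simulations and $O(k^2)$ inner products. Since $\rho^{-2j}\le k^j$, each inner product requires $k^{j+O(1)}$ feature samples. The total is $k^{t+O(1)}$ feature samples. By (3) and Proposition 3.3, these cost $N^{2/3}k^{O(1)}$ simulations, as does the splitting. □

#### 3.2.3. Very small perturbations

If $\varepsilon$ is polynomially small, a different method is cheaper. It identifies and removes, one at a time, the aggregates that cause the most collisions.

**Proposition 3.6.** *Fix $\eta>0$ and let $\varepsilon\le N^{-\eta}$. Given $\mathcal J$, one can decide whether $\omega(x)=\omega(x')$ with $\widetilde O(M(N,\varepsilon))$ simulations and error probability $o(1)$.*

*Proof.* See Appendix A. □

### 3.3. Recovery of the reduced transition matrix

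*Proof of Theorem 2.2.* Draw $J$ uniform states, where $R(1-\theta)^J\le(1-p)/4$. They meet every aggregate with probability at least $1-(1-p)/4$.

Fix $\eta>0$. Compare states by Proposition 3.6 if $\varepsilon\le N^{-\eta}$, and by Proposition 3.5 otherwise. In both cases, a comparison costs at most $N^{\eta}M(N,\varepsilon)$ for large $N$ and fails with probability $o(1)$. We need only $O(1)$ comparisons.

Comparing the elements of $\mathcal J$ with each other yields representatives $a_1,\dots,a_R$. Comparing any state with these gives its aggregate. This proves the first item.

The entry $(C_j)_{rs}$ in Lemma 2.5 is the probability that a trajectory of length $j$ from $a_s$ ends in $\Omega_r$. For fixed $j$, we can thus estimate $C_j$ to any fixed accuracy and confidence by classifying $O(1)$ endpoints. Since $\|C_1-\widehat P\|_1\le\varepsilon$, this proves the second item.

For a large fixed $j$, Lemma 2.5 lets us estimate $C_{j+1}C_j^{-1}$, and hence $A$, to any fixed accuracy. The spectrum is uniformly continuous on bounded sets of $R\times R$ matrices, which proves the third item. Finally, let $\eta$ tend to zero sufficiently slowly with $N$. □

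## 4. A family of hard examples

We now prove Theorem 2.3. Adding $R-2$ isolated aggregates with uniform internal transitions reduces the claim to the case $R=2$.

Let $N=2n$, and arrange the states in pairs $(i,\pm1)$ with *index* $i\in[n]$. Draw independent fair signs $s_i$. The two aggregates are the level sets of $\tau(i,b)=bs_i$.

Let $m=c_0M(N,\varepsilon)$ for a small constant $c_0$. Mark each index independently with probability

$$\beta=\begin{cases}\varepsilon m/(100n),&\varepsilon\ge N^{-1/2},\\0,&\varepsilon<N^{-1/2}.\end{cases}$$

Put $h_i=1/m$ for marked indices and $h_i=1/n$ for the others.

For $\lambda\in\{1/2,1\}$, a transition from $x$ is generated as follows. Choose an index $I$ with probability proportional to $h_I$. Choose a sign $\xi$ with mean $0$ if $I$ is marked, and mean $\lambda$ otherwise. Move to the state $y$ with index $I$ and $\tau(y)=\xi\,\tau(x)$.

Without marks, this chain is aggregatable with

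$$\widehat P_\lambda=\frac12\begin{bmatrix}1+\lambda&1-\lambda\\1-\lambda&1+\lambda\end{bmatrix},\qquad\|\widehat P_\lambda^{-1}\|_1=1/\lambda\le2 .$$

If $H$ indices are marked, the unnormalized columns change by at most $2H/m$ in $\ell^1$. Normalization changes them by at most another $H/m$. By Markov's inequality, the chain lies in the class with probability at least $0.97$.

We have $\|\widehat P_1-\widehat P_{1/2}\|_1=1/2$. For a chain in the class, taking the trace of $A$ in Lemma 2.5 shows that the second eigenvalue is within $4\varepsilon\le1/12$ of $\lambda$. An algorithm as in Theorem 2.3 therefore identifies $\lambda$ with probability at least $0.97\cdot2/3$. Its transcripts for the two values of $\lambda$ must then have total variation distance greater than $1/4$. We show that this is impossible with at most $m/2$ simulations.

**Repeated indices carry little information.** The pairs $(I_l,\xi_l)$ do not depend on the starting states, so they can be drawn in advance. Draw a list of them whose length is Poisson with mean $m\sum_ih_i\ge m$. With probability $1-o(1)$ it has at least $m/2$ entries. We stop the algorithm if the list runs out.

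The multiplicities of the indices are independent. They are Poisson with mean $1$ for marked indices and mean $m/n$ for unmarked ones. Given the index sequence, the blocks of signs belonging to different indices are independent.

Modify the list by replacing all signs at repeated indices with independent fair signs. If $\beta=0$, this has an effect only with probability $O(m^2/n)=O(c_0^2)$.

Suppose $\beta>0$. Let $q_d$ be the probability that an index has multiplicity $d$, and let $u_d$ be the conditional probability that such an index is unmarked. Its signs have $\chi^2$-divergence $u_d^2((1+\lambda^2)^d-1)\le2^du_d^2$ from fair signs. Moreover,

$$q_du_d\le\frac{(m/n)^d}{d!},\qquad q_d\ge\frac{\beta}{e\,d!}.$$

The Kullback–Leibler divergence of the original list from the modified one is therefore at most

$$n\sum_{d\ge2}q_d\,2^du_d^2\le\frac{en}{\beta}\sum_{d\ge2}\frac{(2m^2/n^2)^d}{d!}=O\Big(\frac{m^3}{\varepsilon n^2}\Big)=O(c_0^3).$$

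By Pinsker's inequality, in both cases the modification changes the law of the transcript by $O(c_0)$ in total variation.

**New indices reveal nothing until a cycle is closed.** Run the algorithm on the modified list. Whenever an index is returned for the first time, draw an edge to it from the index of the starting state. Until a cycle appears, these edges form a forest on $[n]$. Its roots are the indices that have not yet been returned.

Condition on the whole index sequence and on the algorithm's own randomness. We claim that, as long as no cycle is closed, the second coordinate of the $l$-th answer is a fair sign given the earlier answers. If $I_l$ is repeated somewhere in the list, this holds because $\xi_l$ is fair.

Otherwise $I_l$ is a root, and its tree does not contain the index of the current starting state. Flip all $s_i$ on this tree. Also flip $\xi_{l'}$ for every earlier step with exactly one of its two indices in the tree. Such a step is not an edge of the forest, so $I_{l'}$ is repeated and $\xi_{l'}$ is fair. This involution preserves probabilities and all earlier answers, and it flips the $l$-th answer. The claim follows.

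Until a cycle is closed, the transcript can thus be coupled with an experiment in which all second coordinates are independent fair signs. That experiment does not depend on $\lambda$. In it, by symmetry, a new index is uniform among at least $n/2$ roots, and only one of these closes a cycle. A cycle therefore appears with probability at most $m/n=o(1)$.

The two transcript laws are consequently within $O(c_0)+o(1)$ of each other. For small $c_0$ this is less than $1/4$, which proves Theorem 2.3. □

**Remark 4.1.** Suppose all simulations start from $J$ states chosen in advance, as in column sampling. Take the chain above without marks. Replace $\lambda$ by $-\lambda$, and flip all $s_i$ outside the starting pairs. The answers have the same law until a starting pair is returned, which takes order $N/J$ simulations. With fewer, such a method cannot even tell whether the chain prefers to stay in an aggregate or to leave it.

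## 5. Conclusions

We have determined the simulation cost of reducing an almost aggregatable Markov chain, up to a factor $N^{o(1)}$. The low-rank structure does not make this cost independent of the size of the chain. It does reduce the cost to $N^{1/2+o(1)}$ for exactly aggregatable chains, and to $N^{2/3+o(1)}$ under arbitrary perturbations of small constant size. Both savings rely on restarting simulations from states that earlier simulations have found.

**Future work.** The result is asymptotic. The subpolynomial factor in Proposition 3.5 is large, and we make no claim about practical running times. We do not know whether this factor can be made polylogarithmic. The optimal dependence on $R$ and $\gamma$ also remains open, as do the cases of a singular reduced matrix and of transition states that belong to no aggregate. By Theorem 2.3, a polynomial improvement over (1) requires further assumptions or information, for example the geometry of the state space.

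## A. Proof of Proposition 3.6

We first attach a collision signature to every state. The signatures give cheap membership tests for the aggregates that cause the most collisions. After removing these aggregates, we compare $x$ and $x'$ on the remaining ones.

In this appendix, put

$$m=M(N,\varepsilon),\qquad b_*=\frac1N+\frac\varepsilon m,\qquad t=\lceil2/\eta\rceil,\qquad T=t+R .$$

Then $m^{-2}\le b_*\le2m^2/N^2$. Add $x,x'$ to $\mathcal J$, and apply Lemma 3.1 with these values of $m$ and $T$. Write $q_y^j=SP^je_y$. A letter is regarded as lying in the aggregate of its state. The vector $\mathbf 1_Uq$ is the restriction of $q$ to $U$.

**Preliminaries.** By the Cayley–Hamilton theorem and $|\det\widehat P|\ge\gamma^R$, the identity is a linear combination of $\widehat P^{j_0},\dots,\widehat P^{j_0+R-1}$ with bounded coefficients, for any fixed $j_0$. Hence

$$\max_{j_0\le j<j_0+R}\big|(\widehat P^j)_{rr}-(\widehat P^j)_{rs}\big|\gtrsim1\qquad(r\ne s).\tag{9}$$

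Since $(\widehat P\widehat P^{-1})_{rr}=1$, for each $r$ there is $a\in\mathcal J$ with $\widehat P_{r,\omega(a)}\ge\gamma$. For this $a$, put

$$f_r=\mathbf 1_{\Omega_r}q_a^1/\widehat P_{r,\omega(a)},\qquad b_r=\|f_r\|_2^2 .$$

Then $\|f_r\|_\infty\le1/(\gamma m)$ and $\|f_r-S\pi_r\|_1\le\varepsilon/\gamma$. Since $\|P^j-\overline P^j\|_1\le j\varepsilon$,

$$\Big\|q_y^j-\sum_r(\widehat P^j)_{r,\omega(y)}f_r\Big\|_1=O(\varepsilon)\qquad(y\in[N],\ 1\le j\le T).\tag{10}$$

For a union $U$ of aggregates, let $b(U)=b_*+\max_{\Omega_r\subset U}b_r$, with $b(\emptyset)=b_*$. Note that $b(U)=O(1/m)$. For $y\in\mathcal J$, the error vector in (10) has entries $O(1/m)$. Therefore

$$\|\mathbf 1_Uq_a^j\|_2^2=O(b(U))\qquad(a\in\mathcal J,\ 1\le j\le T).\tag{11}$$

**Signatures.** For each $a\in\mathcal J$, let $\hat q_a$ be the empirical distribution of $n=\lceil mL^2\rceil$ samples from $q_a^1$. With probability $1-o(1)$, for all $a$ and $r$,

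$$\|\hat q_a\|_\infty\le2/m,\qquad\langle f_r,\hat q_a\rangle=b_r\widehat P_{r,\omega(a)}+O\big(b_*+\sqrt{b_rb_*}\big).$$

The first bound follows from Chernoff's inequality. The second follows from (10) and Chebyshev's inequality, since the variance is at most $b_r/(mn)\le b_rb_*/L^2$. Fix such $\hat q_a$.

The *signature* of a state $y$ has the entries $\sigma_U(y)_{j,a}=\langle\mathbf 1_Uq_y^j,\hat q_a\rangle$, for $1\le j\le R$ and $a\in\mathcal J$. By (10), uniformly in $y$ and $U$,

$$\sigma_U(y)_{j,a}=\sum_{\Omega_r\subset U}(\widehat P^j)_{r,\omega(y)}\,b_r\,\widehat P_{r,\omega(a)}+O\big(\sqrt{b(U)b_*}\big).\tag{12}$$

In particular, all entries are $O(b(U))$.

**Removing aggregates.** We construct $U_1=[N]\supset U_2\supset\cdots$, removing one aggregate at a time. For each removed aggregate $U_l\setminus U_{l+1}$ we obtain a membership test, with expected cost $\widetilde O(1/(mb(U_l)))$ and negligible error on every input. The whole run will use at most $N$ simulations, so we may analyze it as if these tests never erred.

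Suppose that the tests $1,\dots,i-1$ are available. Write $U=U_i$ and $b=b(U)$. The entry $\sigma_U(y)_{j,a}$ is the mean of

$$X=\hat q_a(u)\mathbf 1_U(u)\in[0,2/m],\qquad u\sim q_y^j .$$

If $\hat q_a(u)=0$, evaluating $X$ needs no test. Otherwise apply the tests in order until one accepts. Test $l$ is reached only if $u\in U_l$ and $\hat q_a(u)\ge1/n$. This has probability at most $n\sigma_{U_l}(y)_{j,a}=\widetilde O(mb(U_l))$. Thus one sample of $X$ has expected cost $\widetilde O(1)$.

Put $B=\sum_a\sigma_U(a)_{1,a}\ge0$. Since $\gamma^2\le\sum_a\widehat P_{r,\omega(a)}^{\,2}\le|\mathcal J|$, equation (12) shows that $B+b_*$ is within constant factors of $b$. By Bernstein's inequality, $\widetilde O(1/(mb_*))=\widetilde O(m)$ samples yield a number $\hat b$ within constant factors of $b$, except with negligible probability. If $\hat b\le L^6b_*$, stop.

Otherwise the error term in (12) is $O(b/L^3)$. By Bernstein's inequality, any signature can also be estimated to within $b/L^3$ from $O(L^8/(mb))$ samples, except with negligible probability.

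Use rejection sampling to draw a letter $u_0$ from the distribution proportional to $\sum_aq_a^1(u)\hat q_a(u)\mathbf 1_U(u)$. This has expected cost $\widetilde O(1/(mb))$. By (12) applied to $\Omega_r$, the letter lies in $\Omega_r$ with probability $O((b_r+b_*)/b)$. Thus, with probability $1-O(1/L)$, its aggregate $\Omega_r\subset U$ satisfies $b_r\ge b/L$.

If $y\in\Omega_r$, the signatures of $y$ and $u_0$ differ by $O(b/L^3)$. Suppose instead that $y\in\Omega_s$ with $s\ne r$. Restrict the $j$-th row of $\sigma_U(u_0)-\sigma_U(y)$ to one $a$ per aggregate, and multiply it on the right by $\widehat P^{-1}$. By (12), the $r$-th entry of the result is

$$b_r\big((\widehat P^j)_{rr}-(\widehat P^j)_{rs}\big)+O(b/L^3).$$

By (9), the two signatures differ by $\gtrsim b/L$ in some entry.

Test $i$ therefore accepts $y$ if the estimated signatures of $y$ and $u_0$ differ by at most $\hat b/L^2$ in every entry. It recognizes $\Omega_r$ at the required cost. Put $U_{i+1}=U\setminus\Omega_r$. After at most $R$ removals, the process stops with $b(U)=O(L^6b_*)$.

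**Comparison on the remaining aggregates.** If $x$ or $x'$ lies in a removed aggregate, the tests decide the question. Otherwise consider

$$v_{j,\vartheta}=\mathbf 1_U\Big(q_x^j-q_{x'}^j-\sum_{a\in\mathcal J}\vartheta_aq_a^j\Big),\qquad t\le j<t+R,\quad\vartheta\in N^{-1}\mathbb Z^{\mathcal J},\quad\|\vartheta\|_1\le1/L .$$

Suppose $\omega(x)\ne\omega(x')$. By (9) and (10), there is $j$ such that, for every $\vartheta$, the sum of $v_{j,\vartheta}$ over $\Omega_{\omega(x)}$ is bounded away from zero. Since $|\mathcal A|\le2N$, this gives $\|v_{j,\vartheta}\|_2^2\gtrsim1/N$.

Suppose $\omega(x)=\omega(x')$. Use Lemma 2.5 with representatives in $\mathcal J$, and define

$$d_0=e_x-e_{x'},\qquad d_{j+1}=(I-V_{j+1}\Lambda)Ed_j .$$

Then $\Lambda d_j=0$, so $Pd_j=Ed_j$. Also $\|d_j\|_1\le2(3\varepsilon)^j$. By induction,

$$d_t=P^t(d_0-V_0\vartheta^*),\qquad\vartheta^*=\sum_{j<t}C_{j+1}^{-1}\Lambda Ed_j .$$

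Here $\|\vartheta^*\|_1=O(\varepsilon)$ and $\|d_t\|_1=O(N^{-2})$. Rounding $\vartheta^*$ to the grid gives an admissible $\vartheta$ with $\|v_{j,\vartheta}\|_2^2=O(N^{-2})$ for all $j$.

It thus suffices to compare estimates of $\min_\vartheta\max_j\|v_{j,\vartheta}\|_2^2$ with $1/(NL)$. For each $j$, draw two independent collections, each consisting of $n'=\lceil mL^5\rceil$ samples from every $q_a^j$. They give two independent unbiased estimates of $v=v_{j,\vartheta}$. Each has covariance $\preceq O(1/n')\sum_a\operatorname{diag}(\mathbf 1_Uq_a^j)$. By (2) and (11), their inner product has mean $\|v\|_2^2$ and variance

$$O\Big(\frac{\|v\|_2^2}{mn'}+\frac{b(U)}{n'^2}\Big)=O\Big(\frac{\|v\|_2^2}{NL^5}+\frac1{N^2L^4}\Big).$$

Whenever $\|v\|_2^2\gtrsim1/N$ or $\|v\|_2^2=O(N^{-2})$, this estimate lies on the correct side of $1/(NL)$ with probability $1-o(1)$. Take medians over $\lceil L^2\rceil$ repetitions. Except with negligible probability, they lie on the correct side for all such pairs $(j,\vartheta)$, since there are only $N^{O(1)}$ of them. The same samples serve for every $\vartheta$.

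To evaluate these inner products, membership in $U$ is needed only for letters that occur in both collections. By (11), the expected number of such letters in $U_l$ is $O(n'^2b(U_l))$. Applying test $l$ to them has expected cost $\widetilde O(m)$.

Thus, outside the excluded events of total probability $o(1)$, the procedure is correct and has expected cost $\widetilde O(m)$. Stopping it at $L$ times this bound adds $o(1)$ to the error probability. □
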